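# Multi-state perceptrons: when are all the gaps of maximal stability equal?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gaps of the multi-state perceptron of maximal stability are determined for a large random training set with $N$ inputs and $Q$ colors. It is proved that they become all exactly equal at the sharp threshold $N=Q(\log Q+\frac12\log\log Q)$, where the number of wider gaps obeys a Poisson law. The stability, the error in the weight vector and the number of minimal gaps are obtained, with their exact constants, for every relation between $N$ and $Q$.

## 1 Introduction

A multi-state perceptron classifies patterns $\boldsymbol\xi\in\mathbb R^N$ into $Q$ ordered colors by comparing the field $\boldsymbol\omega\cdot\boldsymbol\xi$ with $Q-1$ adjustable thresholds. If $\mathcal F_v$ is the set of training patterns of color $v$, the weights leave between consecutive colors the *gaps*

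$$R_v(\boldsymbol\omega)\equiv\frac1{\|\boldsymbol\omega\|}\Big(\min_{\mathcal F_{v+1}}\boldsymbol\omega\cdot\boldsymbol\xi-\max_{\mathcal F_v}\boldsymbol\omega\cdot\boldsymbol\xi\Big),\qquad v=1,\dots,Q-1.$$

The *perceptron of maximal stability* of [Elizalde and Gómez 92] maximizes $R\equiv\min_vR_v$. For separable data it is unique, and $R$ has no other positive relative maximum. The same prescription later appeared as the fixed-margin ranking machine of [Shashua and Levin 02].

Elizalde and Gómez singled out the minimum over $v$ as the feature which makes this problem harder than the binary one. It is then natural to ask *how many gaps attain that minimum*. We call them *tight*, denote their number by $K$, and call the others *slack*. A slack gap can be dropped from the problem without moving the weights, and maximal stability leaves its threshold undetermined. That this can happen is known (see e.g. [Cardoso 06]), but we have found no study of how often it does.

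We consider the discretization of a continuous output, which was the original motivation for the model. There are $p$ independent patterns $\boldsymbol\xi=(y,\boldsymbol z)$, with $y$ uniform on $[0,1)$ and $\boldsymbol z$ an independent standard Gaussian vector in $\mathbb R^{N-1}$, and

$$\boldsymbol\xi\in\mathcal F_v\iff \frac{v-1}Q\le y<\frac vQ. \tag{1.1}$$

Throughout, $Q\ge2$ may depend on $N$ in any way, and

$$N\to\infty,\qquad p/(N+Q)^{3/2}\to\infty. \tag{1.2}$$

Our main result is that, for $N=Q(\log Q+\frac12\log\log Q+x)$,

$$\Pr(R_1=R_2=\dots=R_{Q-1})\longrightarrow\exp(-Ae^{-x}),\qquad A\approx0.820. \tag{1.3}$$

The closest earlier results concern the binary perceptron, which has only one gap. Its learning curve at maximal stability was computed with replicas in [Opper et al 90], and rigorous asymptotics for $p$ proportional to $N$ are given in [Montanari et al 19]. A logarithmic threshold is known for a different event, that every pattern be a support vector; it lies at $N\sim2p\log p$, in the opposite regime to ours [Ardeshir et al 21]. The law (1.3) resembles that of the coupon collector [Erdős and Rényi 61], from which it differs by the term $\frac12\log\log Q$ and the constant $A$.

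Three of our tools are borrowed: Poisson limits of linear programs (see e.g. [Knight 01]), Gaussian min-max comparison [Gordon 85, Thrampoulidis et al 15], and the deletion of constraints from a random optimization problem (see e.g. [Gärtner and Welzl 01]).

We begin with a single boundary between two colors. Next we obtain the stability, the direction and $K$ to leading order. A finer location of the optimum then gives (1.3).

## 2 The boundary between two colors

Put $n\equiv N-1$, $m\equiv Q-1$ and $\lambda\equiv n/m$. Write $\boldsymbol\omega=(1,\boldsymbol w/p)$, and measure the distance from a pattern to boundary $v$ by $h\equiv p\,|y-v/Q|$. Then

$$p\|\boldsymbol\omega\|R_v=\min_{\mathcal F_{v+1}}(h+\boldsymbol w\cdot\boldsymbol z)+\min_{\mathcal F_v}(h+\boldsymbol w\cdot(-\boldsymbol z)). \tag{2.1}$$

Accordingly, we define a *cell* as two independent Poisson processes, its *sides*, of points $(h,\boldsymbol z)\in(0,\infty)\times\mathbb R^n$. Their intensity is Lebesgue measure times the standard Gaussian measure. The gap $\gamma(\boldsymbol w)$ of the cell is the sum of the minima of $h+\boldsymbol w\cdot\boldsymbol z$ on the two sides. It is concave and $\gamma(0)>0$. Almost surely only finitely many points matter on a bounded set of $\boldsymbol w$, since the $i$-th point of a side has $h_i\sim i$ and $\|\boldsymbol z_i\|=o(i)$.

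We shall use the Mecke formula: the mean of a sum over Poisson points is the integral, against the intensity, of the mean term contributed by one added point, and similarly for tuples [Last and Penrose 17].

Let $g$ be a standard Gaussian variable, with density $\phi$ and distribution function $\Phi$. Define $\psi_k(t)\equiv\mathbb E(t+g)_+^k/k!$ for $k\ge1$, together with $\psi_0\equiv\Phi$ and $\psi_{-1}\equiv\phi$. For $k\geq1$,

$$\psi_k'=\psi_{k-1},\qquad k\psi_k=t\psi_{k-1}+\psi_{k-2}. \tag{2.2}$$

If $\|\boldsymbol w\|=\theta>0$, the numbers $(h+\boldsymbol w\cdot\boldsymbol z)/\theta$ on the two sides form independent Poisson processes $\{x_i\}$, $\{x_j'\}$ of intensity $\theta\Phi(x)\,dx$. Thus $\Pr(\min x_i>t)=e^{-\theta\psi_1(t)}$. Writing always $\kappa\equiv r/\theta$, we get

$$s(\theta,r)\equiv\Pr(\gamma(\boldsymbol w)>2r)=\int_{-\infty}^\infty\theta\,\Phi(\kappa+u)\,e^{-\theta[\psi_1(\kappa+u)+\psi_1(\kappa-u)]}\,du. \tag{2.3}$$

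Now replace the vectors $\boldsymbol z$ by scalar standard Gaussians $g_i,g_j'$, and define the *energy* needed to open the cell to width $2r$:

$$\mathcal E(\theta,r)\equiv\min_u\Big[\sum_i(r+u-h_i-\theta g_i)_+^2+\sum_j(r-u-h'_j-\theta g'_j)_+^2\Big]. \tag{2.4}$$

This is the squared distance from the vector with entries $h+\theta g-r$ to the convex cone on which the minima of the two sides have non-negative sum. Hence $\sqrt{\mathcal E}$ is convex in $(\theta,r)$. It is non-decreasing in $r$, and strictly increasing where it is positive. The choice $u=0$ shows that all its moments are finite. Therefore

$$F(\theta,r)\equiv(\mathbb E\,\mathcal E(\theta,r))^{1/2}$$

is convex and continuous, and for $r>0$ it is positive and strictly increasing in $r$. We need three further properties.

1. If $\theta\to\infty$ and $\kappa\to\kappa_0\ge0$, then $\mathcal E/\theta^3\to4\psi_3(\kappa_0)$ in $L^2$, and
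$$s(\theta,r)\sim\Phi(\kappa_0)\sqrt{\pi\theta/\phi(\kappa_0)}\;e^{-2\theta\psi_1(\kappa)}. \tag{2.5}$$
2. If $\theta\to0$ and $\kappa\to\kappa_0\ge0$, then
$$F^2\sim4\theta^4\psi_4(\sqrt2\kappa_0),\qquad\mathbb E\,\mathcal E^2=O(\theta^6),\qquad1-s\sim2\theta^2\psi_2(\sqrt2\kappa_0).$$
3. For each $\lambda>0$, the set $\{\theta\ge0,\ r\ge0,\ F(\theta,r)\le\sqrt\lambda\,\theta\}$ has a unique point $(\theta_\lambda,r_\lambda)$ of largest $r$. Both coordinates are positive, and $F=\sqrt\lambda\,\theta$ there.

**Proof.** The variable $\mathcal E/\theta^2$ is the minimum over $u$ of

$$\sum_i(\kappa+u-x_i)_+^2+\sum_j(\kappa-u-x_j')_+^2. \tag{2.6}$$

For large $\theta$ this convex function, divided by $\theta$, tends in $L^2$ at each $u$ to $2\psi_3(\kappa_0+u)+2\psi_3(\kappa_0-u)$. The limit has its unique minimum at $0$, so the minima converge in probability. They converge in $L^2$ because they are dominated by the values at $u=0$. Laplace's method in (2.3), with $\psi_1''=\phi$, gives (2.5).

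For small $\theta$, let $\nu$ count the pairs with $x_i+x_j'<2\kappa$, and let $P\equiv\sum_{i,j}(2\kappa-x_i-x'_j)_+^2$. At the minimum of (2.6) either both sums have a non-zero term or neither has. Pairing the non-zero terms gives $\mathcal E/\theta^2\le P$. Moreover $\mathcal E/\theta^2=P/2$ when $\nu\le1$. The Mecke formula yields

$$\mathbb EP=8\theta^2\psi_4(\sqrt2\kappa),\qquad\mathbb E\nu=2\theta^2\psi_2(\sqrt2\kappa),\qquad\mathbb EP^2=O(\theta^2).$$

It also shows that $\mathbb E[P(\nu-1)]$ and $\mathbb E[\nu(\nu-1)]$ are $O(\theta^3)$, because two distinct pairs involve at least three points. All the integrals converge thanks to the Gaussian lower tail of $\Phi$. Since $1-s=\Pr(\nu\ge1)$, property 2 follows.

The set in property 3 is closed, convex and contains the origin. By property 2 it has points with $r>0$. It contains no ray from the origin, by property 1 and because $F(0,r)>0$ for $r>0$. It is therefore compact. At a point of largest $r$ we have $\theta>0$ and $F=\sqrt\lambda\,\theta$, since otherwise $r$ could be increased.

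Suppose that $\theta_1<\theta_2$ both give such points. Then so does their midpoint, and equality in Minkowski's inequality makes $\mathcal E(\theta_1,r)$ a constant positive multiple of $\mathcal E(\theta_2,r)$. But with positive probability each side has a point with $h+\theta_1g<r$ and none with $h+\theta_2g<r$. In that case only the second energy vanishes, a contradiction. ∎

## 3 Maximal stability theorem

Let $\kappa_*\approx0.6388$ and $\tau_*\approx1.297$ be the positive solutions of

$$\kappa\psi_2(\kappa)=\psi_3(\kappa),\qquad\tau\psi_3(\tau)=2\psi_4(\tau).$$

The function $t\psi_2-\psi_3$ is negative at $0$, has derivative $t\psi_1>0$, and tends to infinity. It is in turn the derivative of $t\psi_3-2\psi_4$, which is also negative at $0$. Hence both solutions are unique, and they maximize $\kappa/\psi_3(\kappa)$ and $\tau^2/\psi_4(\tau)$ respectively. By (2.2),

$$2\psi_3(\kappa_*)=\psi_1(\kappa_*),\qquad2\psi_4(\tau_*)=\psi_2(\tau_*). \tag{3.1}$$

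Denote by $\vartheta$ the angle between the perceptron of maximal stability and the true direction $(1,0,\dots,0)$.

**Theorem 1.** Under (1.1) and (1.2), the three ratios

$$\frac{pR}{2r_\lambda},\qquad\frac{p\tan\vartheta}{\theta_\lambda},\qquad\frac{K}{(Q-1)\,[1-s(\theta_\lambda,r_\lambda)]}$$

tend to $1$ in probability. If $\lambda\to\lambda_0\in(0,\infty)$, the empirical distribution of the numbers $pR_v$ tends weakly, in probability, to the law of $\max\{2r_{\lambda_0},\gamma(\boldsymbol w)\}$, where $\boldsymbol w$ is any fixed vector of length $\theta_{\lambda_0}$.

**Corollary.** If $N/Q\to\infty$, then in probability

$$K\sim Q-1,\qquad pR\sim\frac{\kappa_*\lambda}{\psi_1(\kappa_*)}\approx0.801\,\lambda,\qquad p\vartheta\sim\frac\lambda{2\psi_1(\kappa_*)}\approx0.627\,\lambda.$$

If $N/Q\to0$, then in probability

$$K\sim N,\qquad pR\sim\tau_*\sqrt{\frac\lambda{\psi_2(\tau_*)}}\approx1.128\sqrt\lambda,\qquad p\vartheta\sim\sqrt{\frac\lambda{2\psi_2(\tau_*)}}\approx0.615\sqrt\lambda.$$

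**Proof.** We first treat $m$ independent cells, and return to the patterns in the last step.

*Step 1: deletion of slack cells.* Define

$$G(\boldsymbol w)\equiv\min_v\gamma_v(\boldsymbol w),\qquad\Gamma(\boldsymbol w)\equiv\frac{G(\boldsymbol w)}{\sqrt{1+\|\boldsymbol w\|^2/p^2}}.$$

For $c>0$ the function $G-c\sqrt{1+\|\boldsymbol w\|^2/p^2}$ is strictly concave. Thus a positive relative maximum of $\Gamma$ is its unique global maximum, which we denote by $\hat{\boldsymbol w}$. It certainly exists when the system is *regular*, by which we mean that $G\to-\infty$ at infinity. Adding cells preserves regularity.

Cell $v$ is slack if $\gamma_v(\hat{\boldsymbol w})>G(\hat{\boldsymbol w})$ and tight otherwise. Let $W$ and $K$ count the slack and the tight cells, both being $0$ if there is no maximum.

Delete $j<m$ given cells, and mark the remaining system with a prime. The deleted cells are all slack if and only if $\hat{\boldsymbol w}'$ exists and their gaps there exceed $G'(\hat{\boldsymbol w}')$. Indeed, in either case $G=G'$ near the maximum in question, so that $\hat{\boldsymbol w}=\hat{\boldsymbol w}'$.

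Fix a rectangle in the plane, and let $\mathcal G$ be the event that $\hat{\boldsymbol w}$ exists and $(\|\hat{\boldsymbol w}\|,G(\hat{\boldsymbol w})/2)$ lies in it. As the deleted cells are independent of the rest, the falling factorial moments obey

$$\mathbb E\big[(W)_j\mathbf 1_{\mathcal G}\big]=(m)_j\,\mathbb E\Big[s\big(\|\hat{\boldsymbol w}'\|,G'(\hat{\boldsymbol w}')/2\big)^j\,\mathbf 1_{\mathcal G'}\Big]. \tag{3.2}$$

*Step 2: Gaussian comparison.* We use the following result ([Thrampoulidis et al 15], Theorem 3). Let $Z,\boldsymbol g,\tilde{\boldsymbol g}$ have independent standard Gaussian entries, let $S,Y$ be compact, and let $\chi$ be continuous. Put

$$X_1\equiv\min_{\boldsymbol w\in S}\max_{\boldsymbol\eta\in Y}\,[\boldsymbol\eta\cdot Z\boldsymbol w+\chi(\boldsymbol w,\boldsymbol\eta)],$$

$$X_2\equiv\min_{\boldsymbol w\in S}\max_{\boldsymbol\eta\in Y}\,[\|\boldsymbol w\|\,\boldsymbol g\cdot\boldsymbol\eta+\|\boldsymbol\eta\|\,\tilde{\boldsymbol g}\cdot\boldsymbol w+\chi(\boldsymbol w,\boldsymbol\eta)].$$

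Then $\Pr(X_1<c)\le2\Pr(X_2\le c)$. If $S,Y$ are convex and $\chi$ is convex-concave, also $\Pr(X_1>c)\le2\Pr(X_2\ge c)$.

Condition on the $h$'s and keep the first $\ell$ points of every side. Let $Z$ have their vectors $\boldsymbol z$ as rows, and take $\chi=\sum_i\eta_i(h_i-r)$. Let $Y$ be the unit ball intersected with the polar of the product, over the cells, of the cones described after (2.4). Then $X_1\ge0$, with equality exactly when $G\ge2r$ somewhere in $S$.

Put $\Delta\equiv(\sum_v\mathcal E_v(\|\boldsymbol w\|,r))^{1/2}$. The inner maximum in $X_2$ lies between $0$ and $(\Delta+\tilde{\boldsymbol g}\cdot\boldsymbol w)_+$, and it equals the latter if $\Delta>0$. Introduce the random convex function

$$\Psi(\theta,r)\equiv\Big(\sum_v\mathcal E_v(\theta,r)\Big)^{1/2}-\theta\|\tilde{\boldsymbol g}\|,\qquad\tilde{\boldsymbol g}\in\mathbb R^n.$$

Let $c\downarrow0$ and then $\ell\to\infty$; on compact sets the truncation eventually has no effect. We obtain

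$$\Pr\big(\exists\,\boldsymbol w\in S:G(\boldsymbol w)\ge2r\big)\le2\Pr\big(\exists\,\boldsymbol w\in S:\Psi(\|\boldsymbol w\|,r)\le0\big), \tag{3.3}$$

$$\Pr\big(G(\boldsymbol w)<2r\text{ for all }\|\boldsymbol w\|\le\theta\big)\le2\Pr\big(\Psi(\theta,r)>0\big). \tag{3.4}$$

In (3.4), $S$ is a ball and we have tested $\boldsymbol w=-\theta\tilde{\boldsymbol g}/\|\tilde{\boldsymbol g}\|$.

*Step 3: location of the optimum.*

**Lemma 1.** Let $\theta_0,r_0,a,b,c$ be positive sequences with $a=O(\theta_0)$, $b=O(r_0)$ and $r_0\theta_0^2/p^2=o(b)$. Suppose that, for each $(t,\rho)$ near the origin,

$$c\,\Psi(\theta_0+at,\,r_0+b\rho)\to L(t,\rho)\quad\text{in probability},$$

where $L(0,0)=0$, $L(t,0)>0$ for $t\ne0$, and $L$ is strictly increasing in $\rho$. Then the system is regular with probability tending to $1$, and in probability

$$\|\hat{\boldsymbol w}\|=\theta_0+o(a),\qquad G(\hat{\boldsymbol w})/2=r_0+o(b).$$

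To prove it, recall that pointwise convergence in probability of convex functions is locally uniform [Pollard 91]. Given a small $\varepsilon>0$, choose $\zeta\in(0,\varepsilon)$ with $L(\pm\varepsilon,-\zeta)>0$. With probability tending to $1$:

- $\Psi(\theta_0,r_0-b\zeta/2)<0$;
- $\Psi(\theta,r_0-b\zeta)>0$ whenever $|\theta-\theta_0|\ge a\varepsilon$, by convexity in $\theta$;
- $\Psi(\theta,r_0+b\varepsilon)>0$ whenever $|\theta-\theta_0|\le a\varepsilon$.

The following consequences then also hold with probability tending to $1$. By (3.4), some $\boldsymbol w_1$ with $\|\boldsymbol w_1\|\le\theta_0$ has $G(\boldsymbol w_1)\ge2r_0-b\zeta$. By (3.3), the convex set $\{G\ge2(r_0-b\zeta)\}$ misses both the ball of radius $\theta_0-a\varepsilon$ and the sphere of radius $\theta_0+a\varepsilon$. As it contains $\boldsymbol w_1$, it lies in the shell between them, and concavity gives regularity.

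This set contains $\hat{\boldsymbol w}$, because

$$G(\hat{\boldsymbol w})\ge\Gamma(\boldsymbol w_1)\ge2r_0-b\zeta-r_0\theta_0^2/p^2.$$

Finally, (3.3) gives $G<2(r_0+b\varepsilon)$ on the shell. The lemma is proved.

If $c\sqrt m\,(F-\sqrt\lambda\,\theta)$ has the same limit $L$, the three inequalities hold for it too. They then show that $\theta_\lambda=\theta_0+o(a)$ and $r_\lambda=r_0+o(b)$.

*Step 4: the three regimes.* Passing to subsequences, we may assume that $\lambda$ has a limit in $[0,\infty]$.

If the limit is $\lambda_0\in(0,\infty)$, the law of large numbers gives $\Psi/\sqrt m\to F-\sqrt{\lambda_0}\,\theta$. By property 3, Lemma 1 applies at $(\theta_{\lambda_0},r_{\lambda_0})$ with $a=b=1$.

If $\lambda\to\infty$, property 1 gives, for fixed $\theta,r>0$,

$$\frac{\Psi(\lambda\theta,\lambda r)}{\lambda\sqrt n}\to\theta\Big(\sqrt{4\theta\psi_3(\kappa)}-1\Big).$$

The limit is non-positive exactly when $r\le\kappa/(4\psi_3(\kappa))$. The largest such $r$ occurs only at $\kappa=\kappa_*$, where $\theta=1/(2\psi_1(\kappa_*))$ by (3.1). Lemma 1 applies at $\lambda$ times this point, with $a=b=\lambda$.

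If $\lambda\to0$, property 2 shows that $\sum_v\mathcal E_v(\sqrt\lambda\,\theta,\sqrt\lambda\,r)$ has relative variance $O(1/n)$, and

$$\frac{\Psi(\sqrt\lambda\,\theta,\sqrt\lambda\,r)}{\sqrt{\lambda n}}\to\theta\Big(2\theta\sqrt{\psi_4(\sqrt2\kappa)}-1\Big).$$

Now the largest $r$ occurs only at $\sqrt2\kappa=\tau_*$, where $\theta^2=1/(2\psi_2(\tau_*))$. Lemma 1 applies at $\sqrt\lambda$ times this point, with $a=b=\sqrt\lambda$.

In each case the deterministic function has the same limit. This gives the asymptotics of $\theta_\lambda$ and $2r_\lambda$ stated in the corollary, together with $\|\hat{\boldsymbol w}\|\sim\theta_\lambda$ and $\Gamma(\hat{\boldsymbol w})\sim2r_\lambda$. When $m\to\infty$, the same conclusions hold after deleting any fixed number of cells.

*Step 5: the number of tight cells.* In (3.2) take a rectangle around $(\theta_\lambda,r_\lambda)$ whose relative size tends to zero slowly enough.

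If $\lambda\to\lambda_0\in(0,\infty)$, the cases $j=1,2$ and Chebyshev's inequality give $W/m\to s(\theta_{\lambda_0},r_{\lambda_0})$. For fixed $t>r_{\lambda_0}$, the cells with $\gamma_v(\hat{\boldsymbol w})>2t$ are slack on $\mathcal G$. The same computation shows that their fraction tends to $s(\theta_{\lambda_0},t)$, which gives the empirical distribution.

If $\lambda\to\infty$, then (2.5) and (3.2) give

$$\mathbb E[W\mathbf 1_{\mathcal G}]\le m\,e^{-(1+o(1))\lambda}, \tag{3.5}$$

a bound which is trivial for $m=1$. Hence $K\sim m$.

If $\lambda\to0$, property 2 gives $1-s\sim\lambda$ on the rectangle. A cell is tight whenever the other cells form a regular system and its gap at $\hat{\boldsymbol w}'$ is at most $G'(\hat{\boldsymbol w}')$. Thus $\mathbb EK\ge(1-o(1))n$.

On the other hand, $K\le n+1$ almost surely. The $m$ convex sets

$$\Big\{\boldsymbol w:\gamma_v(\boldsymbol w)>\Gamma(\hat{\boldsymbol w})\sqrt{1+\|\boldsymbol w\|^2/p^2}\Big\}$$

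have empty intersection. By Helly's theorem, some subsystem of at most $n+1$ cells has the same maximum, at the same point. For any fixed subsystem, the other cells are independent of it and their gaps have continuous laws, so almost surely none of them ties with its minimal gap. The two bounds imply $K\sim N$ in probability.

*Step 6: return to the patterns.* Choose a constant $C\ge1$ such that $B\equiv C(1+\lambda)>2\theta_\lambda$, and put $H\equiv12B\sqrt{n+m}$. The windows $|y-v/Q|\le H/p$ have total length

$$q=2mH/p=O\big((N+Q)^{3/2}/p\big)\to0,$$

and in particular they are disjoint. The binomial law with parameters $p,q$ is within total variation distance $q$ of the Poisson law of mean $pq$ [Barbour and Hall 84]. Hence the patterns in the windows can be made to coincide, with probability tending to $1$, with the points $h\le H$ of $m$ independent cells. Here the sign of $\boldsymbol z$ is reversed below each boundary, as in (2.1).

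In either model, the mean number of points with $h>H$ and $B\|\boldsymbol z\|>h/4$ is at most

$$8mB\;\mathbb E\big(\|\boldsymbol z\|-3\sqrt{n+m}\big)_+,$$

which tends to zero by Gaussian concentration. Also, except with probability $2me^{-H/8}\to0$, every side has a point with $h\le H/4$ and $B\|\boldsymbol z\|\le H/4$.

Consequently, with probability tending to $1$, all the minima are attained inside the windows for every $\|\boldsymbol w\|\le B$, and (2.1) equals $\gamma_v(\boldsymbol w)$ on that ball. Since $\hat{\boldsymbol w}$ lies in its interior, $(1,\hat{\boldsymbol w}/p)$ is a positive relative maximum of $R$. It is therefore the perceptron of maximal stability, and it has the same tight gaps as the cell system. ∎

## 4 Equal gaps theorem

Theorem 1 shows that almost all the gaps are equal as soon as $N\gg Q$. It does not say when the last slack gap disappears, because for that purpose the exponent in (2.5) is needed with an *additive* error $o(1)$.

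In this section $\phi,\Phi,\psi_k$ written without argument are evaluated at $\kappa_*$. Define

$$A\equiv\Phi\sqrt{\frac\pi{2\psi_1\phi}}\;\exp\Big(\frac\phi{2\psi_1}-1\Big)\approx0.820,\qquad x_N\equiv\frac NQ-\log Q-\frac12\log\log Q.$$

**Theorem 2.** Assume (1.1) and (1.2). If $x_N\to x\in\mathbb R$, the number $Q-1-K$ of slack gaps converges in law to a Poisson variable of mean $Ae^{-x}$. If $x_N\to+\infty$ it tends to $0$ in probability, and if $x_N\to-\infty$ it tends to infinity in probability.

**Corollary.** The probability that all the gaps are equal is $\exp(-Ae^{-x_N})+o(1)$.

**Proof.** By Step 6 it suffices to treat independent cells. The exponent will come from the stationarity condition at $(\theta_\lambda,r_\lambda)$, through the following expansion.

**Lemma 2.** If $\theta\to\infty$ and $\kappa\to\kappa_*$, then

$$J(\theta,r)\equiv\frac1{2\theta}\frac{\partial F^2}{\partial\theta}=2\theta\psi_1(\kappa)-1+\frac\phi{2\psi_1}+o(1). \tag{4.1}$$

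*Proof of the lemma.* The minimizers of (2.6) are the zeros of the non-decreasing function

$$T(t)\equiv\sum_i(\kappa+t-x_i)_+-\sum_j(\kappa-t-x'_j)_+.$$

Let $u$ be the smallest zero and $\bar u$ the largest. By symmetry, $u$ and $-\bar u$ have the same law.

We first estimate $u$. In what follows, $c$ and $C$ denote positive constants. For $t\ge0$,

$$\mathbb ET(t)=\theta[\psi_2(\kappa+t)-\psi_2(\kappa-t)]\ge c\theta(t+t^2).$$

For $0<\beta\le1$, the exponential formula for Poisson sums gives

$$\log\mathbb Ee^{-\beta T(t)}\le-c\beta\theta(t+t^2)+C\beta^2\theta(1+t^3).$$

Taking $\beta$ a small multiple of $(t+t^2)/(1+t^3)$, we get

$$\Pr(\max\{|u|,|\bar u|\}\ge t)\le2e^{-c\theta\min(t,t^2)}. \tag{4.2}$$

Moreover, $\sqrt\theta\,u\le t$ exactly when $T(t/\sqrt\theta)\ge0$. By the central limit theorem, $T(t/\sqrt\theta)/\sqrt\theta$ tends to a Gaussian of mean $2t\psi_1$ and variance $4\psi_3$. Thus $\sqrt\theta\,u$ tends to a centered Gaussian of variance $\psi_3/\psi_1^2=1/(2\psi_1)$, and by (4.2) its moments converge.

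Let $M_0$ be the smaller of the numbers of points below $\kappa$ on the two sides. These numbers are Poisson of mean $\theta\psi_1(\kappa)$, and the slope of $T$ is everywhere at least $M_0$. So $u=\bar u$ except with exponentially small probability, and $\mathbb Eu=\frac12\mathbb E(u-\bar u)=o(1/\theta)$. Taylor's formula now gives

$$2\theta\,\mathbb E\psi_1(\kappa+u)=2\theta\psi_1(\kappa)+\frac\phi{2\psi_1}+o(1). \tag{4.3}$$

Next we differentiate the energy. Call $f_i\equiv(\kappa+u-x_i)_+$ and $f_j'\equiv(\kappa-u-x_j')_+$ the *forces* on the points. The squared distance to a convex set is differentiable, and (2.4) gives

$$\partial_\theta\mathcal E=-2\theta\Big(\sum_if_ig_i+\sum_jf_j'g_j'\Big).$$

Convexity allows differentiation under the expectation. Let $f(x)$ be the force on an extra point added at $x$ to the first side, after minimizing again. The Mecke formula and the identity $\int_0^\infty(x-h)\phi(x-h)\,dh=-\phi(x)$ give

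$$\mathbb E\sum_if_ig_i=\theta\int_0^\infty\mathbb E[g\,f(h+g)]\,dh=-\theta\,\mathbb Ef(g),$$

with $g$ independent of the cell. The integrals converge absolutely, since $f(x)\le(\kappa+u-x)_+$. The second side contributes equally, so

$$J=2\theta\,\mathbb Ef(g). \tag{4.4}$$

If $x\ge\kappa+u$, then $f(x)=0$. Otherwise the new minimizer $u^x$ is smaller than $u$, and

$$f(x)=\kappa+u^x-x=-T(u^x)=M(u-u^x),$$

where $M$ is the mean slope of $T$ on $[u^x,u]$. Hence

$$f(g)=(\kappa+u-g)_+-\frac{(\kappa+u-g)_+}{M+1}. \tag{4.5}$$

Since $M\ge M_0$, both $u$ and $u^g$ tend to $0$ in probability. The slope of $T$ at $t$ counts the points $x_i<\kappa+t$ and $x'_j<\kappa-t$, so $M/\theta\to2\psi_1$. The variables $\theta/(M_0+1)$ have bounded moments of every order, which gives uniform integrability. Therefore $2\theta$ times the mean of the last fraction in (4.5) tends to $1$. Together with (4.3) and (4.4), this proves the lemma.

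*The exponent.* Suppose that $\lambda\to\infty$. By property 3, the function $F(\theta,r_\lambda)^2-\lambda\theta^2$ attains its minimum $0$ at $\theta_\lambda$. Thus $J(\theta_\lambda,r_\lambda)=\lambda$, and (4.1) becomes

$$2\theta_\lambda\psi_1(r_\lambda/\theta_\lambda)=\lambda+1-\frac\phi{2\psi_1}+o(1).$$

The function $\theta\psi_1(r/\theta)=\mathbb E(r+\theta g)_+$ is Lipschitz, and $\theta_\lambda\sim\lambda/(2\psi_1)$. So (2.5) gives

$$s\big(\theta_\lambda+o(1),\,r_\lambda+o(1)\big)\sim A\sqrt\lambda\,e^{-\lambda}. \tag{4.6}$$

*Fine location of the optimum.* Assume in addition that $\lambda\le2\log m$. The derivative of $\theta\psi_1(r/\theta)$ in $\theta$ is $\phi(\kappa)$. By (4.1), uniformly for bounded $t$,

$$J(\theta_\lambda+t,r_\lambda)=\lambda+2\phi t+o(1).$$

The convex functions $\lambda^{-3}F(\lambda\theta,\lambda r)^2$ tend to the smooth function $4\theta^3\psi_3(r/\theta)$, so their slopes converge locally uniformly. Thus $\partial_rF^2\sim4\theta_\lambda^2\psi_2$ at bounded distance from $(\theta_\lambda,r_\lambda)$. Integrating these two derivatives, we find at $\theta=\theta_\lambda+t$, $r=r_\lambda+\rho/\lambda$ that

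$$F^2-\lambda\theta^2=2\theta_\lambda\,[L(t,\rho)+o(1)],\qquad L(t,\rho)\equiv\phi t^2+\frac{\psi_2}{\psi_1}\rho.$$

Equivalently, $\sqrt\lambda\,(F-\sqrt\lambda\,\theta)\to L(t,\rho)$.

By property 1, $\sum_v\mathcal E_v$ has relative variance $O(1/m)$, and the same is true of $\|\tilde{\boldsymbol g}\|^2$. It follows that $\sqrt{\lambda/m}\,\Psi$ differs from $\sqrt\lambda\,(F-\sqrt\lambda\,\theta)$ by a quantity of order $\lambda^2/\sqrt m$ in probability, and this tends to zero. Lemma 1 applies with $a=1$ and $b=1/\lambda$, and gives

$$\|\hat{\boldsymbol w}\|-\theta_\lambda\to0,\qquad G(\hat{\boldsymbol w})/2-r_\lambda\to0$$

in probability. Deleting a fixed number of cells changes the mean energy by a relative amount $O(1/m)$, so the same conclusion holds for the smaller system.

*The moments.* Take a rectangle around $(\theta_\lambda,r_\lambda)$ whose sides tend to zero so slowly that $\Pr(\mathcal G)\to1$ and, for every fixed $j$, $\Pr(\mathcal G')\to1$. By (3.2) and (4.6),

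$$\mathbb E[(W)_j\mathbf 1_{\mathcal G}]\sim\mu^j,\qquad\mu\equiv Am\sqrt\lambda\,e^{-\lambda}. \tag{4.7}$$

In the present range $\lambda=N/Q+o(1)$. If $x_N\to x$, then $\mu\to Ae^{-x}$, and the method of moments gives the Poisson limit. If $x_N\to+\infty$, then $\mu\to0$, and the first moment gives $W\to0$. If $x_N\to-\infty$, then $\mu\to\infty$, and the first two moments give $W\sim\mu$.

Along subsequences, two cases remain. If $\lambda\to\infty$ with $\lambda>2\log m$, then $x_N\to+\infty$ and the bound (3.5) tends to zero. If $\lambda$ is bounded, then $x_N\to-\infty$ and, by Theorem 1, a positive fraction of the gaps is slack. ∎

It is worth noting where the term $\frac12\log\log Q$ comes from. The exponential in (2.5) is the probability that no pattern violates a margin $r$ about the true threshold. The factor $\sqrt\theta$ arises because the threshold may slide. The correction to the coupon collector's law is thus due to the free thresholds which distinguish this perceptron.

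## 5 Conclusions

The number of gaps which determine the multi-state perceptron of maximal stability has been found for a large random training set. It is asymptotic to $N$ when colors greatly outnumber inputs, and it is a computable fraction of $Q$ when the two are comparable. In the latter case the limiting distribution of the gaps is that of an untrained cell, with all the values below the stability raised to it. The last slack gap disappears at $N=Q(\log Q+\frac12\log\log Q+O(1))$. Within the range (1.2), further examples do not move this threshold.

The same analysis measures the benefit of a finer discretization. The error in the direction is about $0.627\,N/(p(Q-1))$ while $Q\ll N$. For $Q\gg N$ it decreases more slowly, as $0.615\sqrt{N/Q}\,/p$.

The proofs use Gaussian transverse inputs, a uniform output and the condition $p\gg(N+Q)^{3/2}$. Other input laws and the regime of $p$ proportional to $N$ remain open. So does the opposite threshold, namely how large $Q$ must be for $K$ to equal $N$ exactly.
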